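# LOWEST COMMON ANCESTORS OF MANY LEAVES IN PROBABILISTIC HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a probabilistic hierarchy with $d$ internal nodes, every node draws its parent independently. Zügner et al. (2022) computed the law of the lowest common ancestor (LCA) of two leaves. We extend their theorem to any number $k$ of leaves and to the whole subtree these leaves induce. We then nearly determine the cost of the $k$-leaf LCA law. Exact evaluation is possible with an exponent of $d$ that exceeds $k-1$ by an amount tending to zero with $k$. An exponent below $k-1$ would refute the Strong Exponential Time Hypothesis. In contrast, every LCA probability, however small, can be estimated within a factor $1\pm\varepsilon$ in $3^k\,\mathrm{poly}(k,d,1/\varepsilon)$ operations, and exponential dependence on $k$ is necessary under the randomized Exponential Time Hypothesis. Finally, the case $k=3$ gives the exact expected Dasgupta cost and its gradient in $O(md+nd^2+d^3)$ operations on a graph with $n$ nodes and $m$ edges.

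## 1 INTRODUCTION

A distribution over trees turns hierarchical clustering into a continuous optimization problem, provided that we can compute with the distribution. Many natural questions involve more than two leaves. Whether two points merge before a third joins them is a question about three leaves, and the Dasgupta cost (Dasgupta, 2016) is a sum over such questions. The likelihood that a labeled group first comes together at a given node involves the whole group. These quantities are difficult because two paths that have met stay together, which changes their chance of meeting a third.

**Related work.** Zügner et al. (2022) introduced the model we study. Their main theorem says that, for two leaves, the LCA law equals the first-meeting law of two independent Markov chains, which obeys a triangular recursion. They optimize a surrogate for the expected Dasgupta cost and leave the expectation itself open. Kollovieh et al. (2024) show that the expectation has the same optimal value as the discrete cost, and they optimize it by sampling hierarchies. Determinant formulas for coalescence patterns are known in planar settings (Śniady & Urbán, 2026), but our model has no such geometry.

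For $k$ leaves, the pebbling method of Fortune et al. (1980) adapts to an exact $O(d^{k+1})$ algorithm. That method was designed for disjoint paths in acyclic graphs. For this neighboring problem, Akmal et al. (2024) subtract pairs of paths according to their first intersection, and Cao et al. (2026) reach exponent $k-3+\omega$ by fast matrix multiplication.

Our approximation scheme combines a subset recursion in the style of Dreyfus & Wagner (1971) with the reuse of samples. Sample reuse was developed for automata by Arenas et al. (2021) and applied to reliability in acyclic graphs by Feng & Guo (2024). Our variance calculation follows the treatment of grammars by Meel & de Colnet (2024). In a grammar, any subderivation may be replaced by another of the same type. This fails for subtrees of a hierarchy, since the replacement can collide with the rest of the tree. We prove a correlation inequality that takes its place.

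**Contributions.** We **(1)** give an exact recursion for the LCA and the induced subtree of any set of leaves, and **(2)** prove nearly matching upper and conditional lower bounds on the cost of exact evaluation. We **(3)** show that relative approximation removes $k$ from the exponent of $d$ altogether. We **(4)** compute the expected Dasgupta cost exactly, within the $O(md^2)$ bound that Zügner et al. give for its surrogate.

## 2 PROBABILISTIC HIERARCHY PRELIMINARIES

**Tree sampling.** There are $n$ leaves and $d$ internal nodes $1,\dots,d$, with root $d$. The matrix $A\in[0,1]^{n\times d}$ is row-stochastic. The matrix $B\in[0,1]^{d\times d}$ is strictly upper triangular, and every row except the last sums to one. Each non-root node $x$ independently draws a parent $\pi(x)$ from its row of $A$ or $B$. We write
$$N=(I-B)^{-1},\qquad P=AN,$$
so $P_{it}$ is the probability that $t$ is an ancestor of leaf $i$.

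**LCA probabilities.** For a set $S$ of $k\ge2$ leaves, let $\wedge S$ be its LCA and let $L_S(t)=\Pr[\wedge S=t]$. Theorems 4 and 5 of Zügner et al. (2022) state that
$$L_{\{i,j\}}(t)=P_{it}P_{jt}-\sum_{s<t}L_{\{i,j\}}(s)\,N_{st}^2. \tag{1}$$

**Induced subtrees.** For an internal node $t$, intersect $S$ with the set of leaves at or below each child of $t$. Let $\sigma_t$ be the family of nonempty intersections. Given arbitrary real weights $w_t(\sigma)$, define
$$L^w_S(t)=\mathbb E\Big[\mathbb I_{[\wedge S=t]}\prod_{s:\,|\sigma_s|\ge2}w_s(\sigma_s)\Big].$$
The choice $w\equiv1$ gives $L_S$. If $w$ is the indicator of the merges of a rooted tree $\tau$ on $S$, we obtain the probability that $S$ induces $\tau$ and has LCA $t$. Letting $w_s$ depend on $s$ also prescribes where the merges occur.

**Complexity conventions.** Upper bounds count arithmetic operations. Let $\omega(a,b,c)$ be the exponent of multiplying an $\ell^a\times\ell^b$ matrix by an $\ell^b\times\ell^c$ matrix, and let $\omega=\omega(1,1,1)$. This function is symmetric and convex, and $\omega(1,1,r)-r\to1$ as $r\to\infty$ (Lotti & Romani, 1983). For $k\ge3$, the number $\omega_k:=\omega(1,1,k-2)$ therefore satisfies
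$$k-1\le\omega_k\le k-3+\omega,\qquad \omega_k-(k-1)\to0 .$$

The Strong Exponential Time Hypothesis (SETH) says that no $\delta>0$ allows $q$-SAT on $\nu$ variables to be solved in time $O(2^{(1-\delta)\nu})$ for all $q$. The randomized Exponential Time Hypothesis (ETH) excludes bounded-error subexponential algorithms for 3-SAT. It implies that Set Cover on $k$ elements has no bounded-error algorithm with running time $2^{o(k)}$ times a polynomial (Impagliazzo et al., 2001).

## 3 EXACT AND APPROXIMATE INFERENCE FOR MANY LEAVES

**Outline.** Sec. 3.1 extends Eq. (1) to $k$ leaves, and Sec. 3.2 determines how fast the extension can be evaluated. Sec. 3.3 shows that an arbitrarily small relative error avoids the resulting barrier. Sec. 3.4 applies the case $k=3$ to the Dasgupta cost.

### 3.1 Lowest common ancestor probabilities

**Definition 1** (Placement). *A placement $M$ is a set of pairs $(\alpha,u)$, where the blocks $\alpha$ partition $S$ and each $u$ is an internal node. Let $\min M$ be the smallest of these nodes. We call $M$ tied if at least two blocks are placed at $\min M$. For a family $\sigma$ of disjoint blocks, write $\sigma@s=\{(\alpha,s):\alpha\in\sigma\}$.*

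Independent walks provide the starting term. Put $c_0(M)=\prod_{(\{i\},u)\in M}P_{iu}$ if all blocks of $M$ are singletons, and $c_0(M)=0$ otherwise. For $M'\subseteq M$ and a partition $\sigma$ of the leaves covered by $M'$, put
$$\kappa_s(\sigma,M')=\begin{cases}(-1)^{|\sigma|}(1-|\sigma|)&\text{if the blocks of $M'$ are those of $\sigma$,}\\ (-1)^{|\sigma|-|\rho|}\,w_s(\rho)&\text{if they arise by merging one subfamily $\rho\subseteq\sigma$, $|\rho|\ge2$,}\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Define $c$ on tied placements, in increasing order of $\min M$, by*
$$c(M)=c_0(M)+\sum_{s<\min M}\ \sum_{\emptyset\ne M'\subseteq M}\ \sum_{\sigma}\kappa_s(\sigma,M')\ c\big((M\setminus M')\cup\sigma@s\big)\prod_{(\alpha,u)\in M'}N_{su}, \tag{2}$$
*where $\sigma$ ranges over the partitions of the leaves covered by $M'$ into at least two blocks. Then*
$$L^w_S(t)=\sum_{\sigma}w_t(\sigma)\,c(\sigma@t), \tag{3}$$
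*where $\sigma$ ranges over the partitions of $S$ into at least two blocks. (See proof in App. A.1)*

For $k=2$, only $M'=M$ contributes and $\kappa_s=-1$, so we recover Eq. (1). For general $k$, the recursion closes on the $O(d^{k-1})$ tied placements. The other joint positions of the walks are never needed.

### 3.2 Complexity of exact computation

**Theorem 2.** *Fix $k\ge3$. All values $L^w_S(t)$ can be computed in $O(d^k)$ operations directly, and in $O(d^{\omega_k+\varepsilon})$ operations for every $\varepsilon>0$. (See proof in App. A.2)*

Little room remains, even when no tree shape is prescribed.

**Theorem 3.** *Fix $k\ge3$ and $\varepsilon>0$. Under SETH, no algorithm computes a single value $L_S(z)$ exactly in time $O(d^{k-1-\varepsilon})$. This holds even if $A$ and $B$ are given as lists of $O(d)$ nonzero entries, and these entries and the answer have $d^{o(1)}$ bits. (See proof in App. A.3)*

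Thus, under SETH, no closed form for the LCA law can be evaluated in time $f(k)\,\mathrm{poly}(d)$.

### 3.3 Relative approximation

Sampling whole hierarchies estimates $L_S(z)$ with small additive error. Log-likelihoods require small *relative* error. For that, plain sampling needs about $1/L_S(z)$ draws, which can be exponential in $d$. Our **main algorithmic result** avoids both this cost and the barrier of Theorem 3.

**Theorem 4.** *Let $0<\varepsilon,\gamma\le1/2$ and $h=d+k$. A randomized algorithm using*
$$O\big(3^k\,h^7\,\varepsilon^{-4}\,(k+\log(h/\gamma))\big)$$
*operations returns numbers $\tilde L(z)$ such that, with probability at least $1-\gamma$,*
$$|\tilde L(z)-L_S(z)|\le\varepsilon\,L_S(z)\qquad\text{for all internal nodes }z.$$
*The implied constant is absolute. (See proof in App. A.4)*

Here operations include randomized rounding to an adjacent integer. The bound is polynomial for up to $O(\log d)$ leaves, with no assumption on $A$ or $B$. Its exponential factor cannot be avoided.

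**Theorem 5.** *Under randomized ETH, no bounded-error algorithm approximates $L_S(z)$ within a factor $2$ in time $2^{o(k)}$ times a polynomial in the input length. (See proof in App. A.5)*

### 3.4 The expected Dasgupta cost

Let $W$ be the edge distribution of a graph on the leaves with $m$ edges. It is symmetric, has zero diagonal and sums to one. The Dasgupta cost is $\mathrm{Das}=\sum_{i,j}W_{ij}\,|\mathrm{leaves}(i\wedge j)|$. Put $Y=WP$ and $g_t=\sum_iP_{it}$.

**Theorem 6.** *For $1\le t\le u\le d$, define*
$$\begin{aligned}
a_{tu}&=\sum_iP_{it}Y_{it}(g_u-2P_{iu})-\sum_{s<t}N_{st}\big[N_{st}a_{su}+2N_{su}(b_{st}-N_{st}a_{ss})\big],\\
b_{tu}&=\sum_iP_{it}\big[(g_t-P_{it})Y_{iu}-Y_{it}P_{iu}\big]-\sum_{s<t}N_{st}\big[N_{st}b_{su}+N_{su}(a_{st}+b_{st}-2N_{st}a_{ss})\big],\\
f_t&=\sum_{s<t}N_{st}\big[a_{st}-N_{st}(a_{ss}+f_s)\big].
\end{aligned}$$
*Then $\mathbb E[\mathrm{Das}]=n-\sum_tf_t$. This expression and its gradient in $(A,B)$ can be evaluated in $O(md+nd^2+d^3)$ operations. With at most $n+d$ such evaluations, one deterministically obtains a discrete hierarchy of cost at most $\mathbb E[\mathrm{Das}]$. (See proof in App. A.6)*

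**Complexity analysis.** For a connected graph and $d\le n$, the bound is $O(md+nd^2)\subseteq O(md^2)$. The Dasgupta objective of Kollovieh et al. (2024) can thus be optimized with exact gradients and no sampling.

## 4 CONCLUSION

The two-leaf LCA formula is the first case of a recursion that covers every set of leaves. Under standard hypotheses, exact evaluation has exponent $k-1+o(1)$ as $k$ grows, while relative approximation costs $2^{\Theta(k)}$ times a polynomial. The gap between $k-1$ and $\omega_k$ remains open, as does the best base in Theorem 4. Our results are theoretical: we report no experiments and have not optimized the polynomial in Theorem 4.

## REFERENCES

- S. Akmal, V. Vassilevska Williams, N. Wein. Detecting disjoint shortest paths in linear time and more. arXiv:2404.15916, 2024.
- M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS. *J. ACM*, 2021.
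- W. Baur, V. Strassen. The complexity of partial derivatives. *Theor. Comput. Sci.*, 1983.
- Y. Cao, H. Qi, H. Wang. Faster algorithms for disjoint paths in DAGs and two disjoint shortest paths. arXiv:2611.02154, 2026.
- S. Dasgupta. A cost function for similarity-based hierarchical clustering. *STOC*, 2016.
- S. Dreyfus, R. Wagner. The Steiner problem in graphs. *Networks*, 1971.
- W. Feng, H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. *ICALP*, 2024.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 1980.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- M. Kollovieh, B. Charpentier, D. Zügner, S. Günnemann. Expected probabilistic hierarchies. *NeurIPS*, 2024.
- G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.*, 1983.
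- K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. Preprint, 2024.
- P. Śniady, Á. Urbán. A ghost particle approach to determinant formulas for coalescing particle systems. arXiv:2602.10782, 2026.
- L. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.*, 1979.
- D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
- D. Zügner, B. Charpentier, S. Geringer, M. Ayle, S. Günnemann. End-to-end learning of probabilistic hierarchies on graphs. *ICLR*, 2022.

## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* We encode the joint positions of the paths in a polynomial. We then change variables so that a path traveling alone requires no update.

Regard the leaves as preceding all internal nodes. For an internal node $t$, group the leaves of $S$ by the last node before $t$ on their path to the root. Place each group at the parent of that node. This gives a random placement $M_t$ with $\min M_t\ge t$, whose blocks at $t$ form $\sigma_t$. Take commuting variables $x_{\alpha,u}$, write $x^M=\prod_{(\alpha,u)\in M}x_{\alpha,u}$, and put
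$$\Psi_t=\mathbb E\Big[x^{M_t}\prod_{s<t,\ |\sigma_s|\ge2}w_s(\sigma_s)\Big].$$

Let $\bar x_{\alpha,t}=\sum_uB_{tu}x_{\alpha,u}$. For $t<d$, the expression inside the expectation is independent of $\pi(t)$. Moreover, $M_{t+1}$ arises by merging the blocks at $t$ and moving their union to $\pi(t)$. Hence $\Psi_{t+1}=\Phi_t\Psi_t$, where $\Phi_t$ is linear over the polynomials in variables of index greater than $t$, and
$$\Phi_t(1)=1,\qquad\Phi_t(x_{\alpha,t})=\bar x_{\alpha,t},\qquad \Phi_t(x^{\sigma@t})=w_t(\sigma)\,\bar x_{\cup\sigma,t}\quad(|\sigma|\ge2).$$

Now set $y_{\alpha,t}=x_{\alpha,t}-\bar x_{\alpha,t}$. For each $\alpha$ we have $y_\alpha=(I-B)x_\alpha$, so $x_\alpha=Ny_\alpha$. Therefore
$$\bar x_{\alpha,t}=\sum_{u>t}N_{tu}\,y_{\alpha,u},\qquad \Psi_1=\prod_{i\in S}\sum_uP_{iu}\,y_{\{i\},u}.$$
The change of variables is triangular, so $\Psi_t$ is a combination of monomials $y^M$ with $\min M\ge t$. Expanding $\prod_{\alpha\in\sigma}(x_{\alpha,t}-\bar x_{\alpha,t})$ gives, for $\sigma\neq\emptyset$,
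$$\Phi_t(y^{\sigma@t})=(-1)^{|\sigma|}(1-|\sigma|)\prod_{\alpha\in\sigma}\bar x_{\alpha,t}+\sum_{\rho\subseteq\sigma,\,|\rho|\ge2}(-1)^{|\sigma|-|\rho|}w_t(\rho)\,\bar x_{\cup\rho,t}\prod_{\alpha\in\sigma\setminus\rho}\bar x_{\alpha,t}.$$
This vanishes for $|\sigma|=1$. For $|\sigma|\ge2$, the coefficient of a monomial $y^{M'}$ with all indices above $t$ is $\kappa_t(\sigma,M')\prod_{(\alpha,u)\in M'}N_{tu}$.

Define $c(M)$ to be the coefficient $[y^M]\Psi_{\min M}$. For $s<\min M$, the last display shows that $[y^M]\Psi_{s+1}-[y^M]\Psi_s$ is the summand with index $s$ in Eq. (2). Since $[y^M]\Psi_1=c_0(M)$, summing over $s$ shows that $c$ satisfies Eq. (2). Every placement on the right of that equation is tied and has a smaller minimum, so the equation determines $c$.

Finally, set all variables of index greater than $t$ to zero. Then $x_{\alpha,t}=y_{\alpha,t}$, so $[x^{\sigma@t}]\Psi_t=c(\sigma@t)$ for each partition $\sigma$ of $S$. We have $\wedge S=t$ exactly when $\sigma_t$ partitions $S$ into at least two blocks. This gives Eq. (3). □

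### A.2 Proof of Theorem 2

*Proof.* Computing $N$ and the $k$ relevant rows of $P$ takes $O(d^3)$ operations, or $O(d^{\omega+\varepsilon})$ by block inversion. Each of the $O(d^{k-1})$ tied placements costs $O(d)$ in Eq. (2), which gives the first bound.

Only $O(d^{k-2})$ tied placements have fewer than $k$ blocks, and they cost $O(d^{k-1})$ in total. The others are vectors $u\in\{1,\dots,d\}^S$. For these, Eq. (2) reads
$$c(u)=c_0(u)+\sum_{s<\min u}\ \sum_{X\subseteq S,\,|X|\ge2}(-1)^{|X|}(1-|X|)\,c(u^{X\leftarrow s})\prod_{i\in X}N_{su_i}, \tag{4}$$
where $u^{X\leftarrow s}$ has its coordinates in $X$ replaced by $s$.

Pad $d$ to a power of two and solve Eq. (4) recursively on intervals of values of $\min u$. Split an interval into halves $I<J$ of length $\ell$. Solve $I$, add the contributions of all $s\in I$ to all tied $u$ with $\min u\in J$, and then solve $J$.

For the middle step, fix $X$ and a pair $\{a,b\}\subseteq S$. We compute the sum over $s\in I$ for all $u$ with $u_a=u_b=t\in J$ and all other coordinates at least $\min J$. We keep a result only if $\{a,b\}$ is the first pair, in a fixed order, that attains $\min u$. Let $X'=X\setminus\{a,b\}$.

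- If $X'\ne\emptyset$, use a left matrix with rows indexed by $t$ and the coordinates outside $X\cup\{a,b\}$, columns indexed by $s$, and entries $c(u^{X\leftarrow s})N_{st}^{|X\cap\{a,b\}|}$. The right matrix has columns indexed by $(u_i)_{i\in X'}$ and entries $\prod_{i\in X'}N_{su_i}$.
- If $X=\{a,b\}$, use the left matrix $(N_{st}^2)_{t,s}$. The right matrix has columns indexed by the other $k-2$ coordinates and entries $c(u^{X\leftarrow s})$.

In both cases all entries are known and the matrix product gives the required sums. Cut the range of each of the $k-2$ free coordinates into intervals of length $\ell$. We obtain at most $(d/\ell)^{k-2}$ products of shape $\ell^{k-1-\beta}\times\ell\times\ell^{\beta}$ with $1\le\beta\le k-2$. By symmetry and convexity, each costs $O(\ell^{\omega_k+\varepsilon})$. There are at most $d/\ell$ intervals at this scale. Since $\omega_k\ge k-1$, the sum over dyadic $\ell$ is
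$$\sum_\ell O\big((d/\ell)^{k-1}\ell^{\omega_k+\varepsilon}\big)=O(d^{\omega_k+\varepsilon}).\qquad\square$$

### A.3 Proof of Theorem 3

*Proof.* We first encode satisfiability as a signed count of disjoint paths, using cancellation in the manner of Valiant (1979). The sign of a system of paths is the product of the signs of its arcs.

**Gadget.** Take inputs $p,q$, outputs $p',q'$ and a middle node $o$. The arcs $p\to o$, $q\to o$, $o\to p'$, $o\to q'$ are positive. The arcs $p\to q'$ and $q\to p'$ are negative. A single path from $p$ has signed count $1$ to $p'$ and $1-1=0$ to $q'$, and symmetrically for $q$. If both inputs are occupied, there are three vertex-disjoint systems. One uses both negative arcs and two use exactly one, so the signed count is $-1$. In signed count, the gadget therefore preserves the occupied set and contributes $-1$ exactly when both inputs are occupied.

**Graph.** Take a CNF formula of bounded width with $\nu$ variables and $C=\mathrm{poly}(\nu)$ clauses. We may assume that $k-1$ divides $\nu$. Split the variables into $k-1$ equal groups. A *lane* is a group together with an assignment of its variables. Layer $i\in\{0,\dots,C\}$ has a node $\lambda^i$ for each lane $\lambda$ and one further node $g^i$. Leaf $j<k$ has positive arcs to $\lambda^0$ for all lanes of group $j$. Leaf $k$ has a positive arc to $g^0$.

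If $\lambda$ does not satisfy clause $i$, add a positive arc $\lambda^{i-1}\to\lambda^i$. Otherwise, add:

- a gadget with $p=\lambda^{i-1}$, $p'=\lambda^i$ and new nodes $o,q,q'$;
- a negative arc $g^{i-1}\to q$ and a positive arc $q'\to g^i$;
- a bypass $g^{i-1}\to e\to g^i$ of two positive arcs through a new node $e$.

Suppose that the occupied nodes in layer $i-1$ are $g^{i-1}$ and one lane per group. Fix the first arc out of $g^{i-1}$ and sum over the paths inside the gadgets. Only the corresponding set in layer $i$ receives a nonzero signed count. Summing over the first arc, this count is
$$\sum_{\lambda\text{ satisfies clause }i}\big(1-(-1)^{\mathbb I[\lambda\text{ occupied}]}\big),$$
which is twice the number of occupied lanes satisfying the clause. Let $\Lambda$ be the signed count of all systems of $k$ disjoint paths from the leaves to layer $C$. It is the sum, over all assignments, of the product of these nonnegative factors. Hence $\Lambda>0$ if and only if the formula is satisfiable.

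**Probabilities.** Add a node $z$ and a *final* arc to $z$ from each node of layer $C$. Add a root above $z$. There are now $d=2^{\nu/(k-1)}\mathrm{poly}(\nu)$ internal nodes and $O(d)$ arcs. A path from a leaf to $z$ has at most $4C+2$ arcs. Put $D=k(4C+2)$ and $\xi=2^{-b}$, where $b$ is the least integer with $2^b>d^D$. Give positive, negative and final arcs the probabilities $\xi$, $\xi^{D+1}$ and $\xi^{(D+1)^2}$, respectively. Send the remaining mass of each row to the root.

Consider the trees formed by paths from the $k$ leaves to $z$. Let $T(i,j,l)$ count those with $i$ positive, $j$ negative and $l$ final arcs. Then
$$L_S(z)=\sum_{0\le i,j\le D}\ \sum_{l=2}^kT(i,j,l)\,\xi^{\,i+(D+1)j+(D+1)^2l}.$$
The exponents are distinct and $T(i,j,l)\le d^D<2^b$. The counts are therefore the digits of $L_S(z)$ in base $2^b$. A tree has $k$ final arcs exactly when its paths are disjoint before $z$, so $\Lambda=\sum_{i,j}(-1)^jT(i,j,k)$.

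All numbers have $\mathrm{poly}(\nu)=d^{o(1)}$ bits, and the construction takes time at most $2^{\nu/2}\mathrm{poly}(\nu)$. The assumed algorithm takes time $2^{(1-\varepsilon/(k-1))\nu}\mathrm{poly}(\nu)$ for every clause width, contradicting SETH. □

### A.4 Proof of Theorem 4

Discard the leaves outside $S$. Number the remaining $h$ nodes with the leaves first and the internal nodes in their given order. Let $Q_{xr}=\Pr[\pi(x)=r]$. For nodes $x,t$, let $\mathrm{pos}_t(x)$ be the first node that is at least $t$ on the path $x,\pi(x),\dots$. We call the path up to that node the *path from $x$ stopped at $t$*. For a set $U$, write $\mathrm{pos}_t(U)=\{\mathrm{pos}_t(x):x\in U\}$.

**Pieces.** A *piece of type $(\alpha,R)$* is a forest of arcs $x\to r$ with $Q_{xr}>0$, with at most one arc leaving each node, such that:

- the nodes without incoming arcs form the nonempty set $\alpha\subseteq S$;
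- the nodes without outgoing arcs, called roots, form the set $R$, and $|R|\in\{1,2\}$;
- every non-root node is smaller than $\min R$.

Isolated leaves are allowed, and a piece without arcs is *trivial*. Let $p(F)$ be the product of $Q_{xr}$ over the arcs of $F$. Let $Z(\alpha,R)$ be the sum of $p(F)$ over all pieces of type $(\alpha,R)$. Such a piece lies in the sampled hierarchy exactly when it is the union of the paths from $\alpha$ stopped at $\min R$. Hence
$$Z(\alpha,R)=\Pr[\mathrm{pos}_{\min R}(\alpha)=R]. \tag{5}$$

The event "$\wedge S=z$, and $x$ is the largest node smaller than $z$ on the paths from $S$" equals the event "$\mathrm{pos}_x(S)=\{x,z\}$ and $\pi(x)=z$". The last two conditions are independent, so
$$L_S(z)=\sum_{x<z}Q_{xz}\,Z(S,\{x,z\}). \tag{6}$$
All terms are nonnegative. It thus suffices to approximate every $Z(\alpha,R)$ within a factor $1\pm\varepsilon$.

**Decomposition.** Let $F$ be a nontrivial piece and let $x$ be its largest non-root node. The parent $r$ of $x$ is a root. Delete the arc $x\to r$.

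- If $x$ was the only child of $r$, delete $r$ as well. One piece remains, of type $(\alpha,(R\setminus\{r\})\cup\{x\})$.
- Otherwise, separate the subtree rooted at $x$ from the rest. This gives two node-disjoint pieces, of types $(\alpha_1,\{x\})$ and $(\alpha\setminus\alpha_1,R)$.

We call the results the *parts* of $F$. Then $p(F)=Q_{xr}\prod_Gp(G)$, with the product over the parts. The *level* $|\alpha|+\min R\le2h$ strictly decreases from a piece to its parts.

Let $D(F)$ consist of the nontrivial pieces obtained by taking parts repeatedly, including $F$ itself. It is a rooted tree with one element per arc of $F$, so $|D(F)|\le h$. For trivial $F$ it is empty. An *antichain* in $D(F)$ is a subset in which no member descends from another. Equivalently, its members have disjoint leaf sets, and they are then node-disjoint. Induction over the two cases above gives the following facts.

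- **(P1)** Let $G\in D(F)$. Every arc of $F$ that enters a non-root node of $G$ belongs to $G$. The smallest root of $G$ is at most $\min R$.
- **(P2)** If $|R|=1$, every piece in the decomposition has one root. If $|R|=2$, the pieces with two roots form a chain that ends in a trivial piece with two leaves. The paths of $F$ lead the two roots of any piece in this chain onto $R$. The two final leaves lie in no one-rooted piece of the decomposition.

The next lemma is the key step. Informally, replacing fixed pieces by arbitrary pieces of the same types, with collisions ignored, cannot produce more than the total probability. We write $Z(G)$ for the value of $Z$ at the type of $G$.

**Lemma 1** (Substitution inequality). *Let $\{G_1,\dots,G_l\}$ be an antichain in the decomposition of some piece of type $(\alpha,R)$. Let $\mathcal F$ be the set of all pieces $F$ of this type with $G_1,\dots,G_l\in D(F)$. Then*
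$$\sum_{F\in\mathcal F}p(F)\prod_{i=1}^l\frac{Z(G_i)}{p(G_i)}\le Z(\alpha,R).$$

*Proof.* Let $G_i$ have type $(\alpha_i,R_i)$. Put $t=\min R$, $\alpha_0=\alpha\setminus\bigcup_{i\ge1}\alpha_i$ and $U=\alpha_0\cup\bigcup_{i\ge1}R_i$. By (P2), at most one $G_i$ has two roots. If there is one, call it $G_1$ and put $K=R_1$. Otherwise put $K=\alpha_0$. Define the event
$$\mathcal E:\qquad \mathrm{pos}_t(U)\subseteq R,\quad\text{and also }\ \mathrm{pos}_t(K)=R\ \text{ if }|R|=2.$$

For $F\in\mathcal F$, let $C(F)$ be the set of its arcs outside all $G_i$. By (P1), these are exactly the arcs on the paths of $F$ from $U$ to $R$. If the sampled hierarchy contains $C(F)$, then $C(F)$ is the arc set of its paths from $U$ stopped at $t$. Since $C(F)$ determines $F$, these events are mutually exclusive. Each implies $\mathcal E$ by (P2). Therefore
$$\sum_{F\in\mathcal F}\frac{p(F)}{\prod_ip(G_i)}\le\Pr[\mathcal E].$$
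It remains to show that $\Pr[\mathcal E]\prod_iZ(G_i)\le Z(\alpha,R)$.

Draw independent hierarchies $\pi_0,\dots,\pi_l$. We combine them into one hierarchy $\pi$ by exposing paths one after another, as in Wilson's algorithm (Wilson, 1996). A *run from $x$ with source $j$* starts at $x$. While the current node $v$ is smaller than $t$ and $\pi(v)$ is unassigned, it sets $\pi(v)=\pi_j(v)$ and moves to that node. Perform runs in this order:

1. from all nodes of $K$, with source $0$;
2. if $G_1$ has two roots, from all leaves of $\alpha_1$, with source $1$;
3. from all nodes of $U$, with source $0$;
4. for each one-rooted $G_i$, from all leaves of $\alpha_i$, with source $i$.

Complete $\pi$ using $\pi_0$. When $\pi(v)$ is assigned, none of $\pi_0(v),\dots,\pi_l(v)$ has been inspected before. Given the past, $\pi(v)$ thus has law $Q_{v\cdot}$. Hence $\pi$ has the tree-sampling law.

Suppose that $\pi_0$ satisfies $\mathcal E$ and that $\mathrm{pos}_{\min R_i}(\alpha_i)=R_i$ under $\pi_i$ for each $i\ge1$. By Eq. (5), this has probability $\Pr[\mathcal E]\prod_iZ(G_i)$. We show that it forces $\mathrm{pos}_t(\alpha)=R$ under $\pi$, which proves the lemma.

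First, every run stops in $R$ or at a node assigned by an earlier run. For source $0$, this follows from $\mathcal E$. A run with source $i\ge1$ visits only nodes smaller than $\min R_i\le t$ before it reaches $R_i$. Every node of $R_i$ started an earlier run with source $0$, so it is already assigned or lies in $R$. By induction over the runs, every visited node has its $\mathrm{pos}_t$ in $R$. Each leaf of $\alpha$ starts a run, so $\mathrm{pos}_t(\alpha)\subseteq R$. This settles the case $|R|=1$.

Now let $|R|=2$. Step 1 copies all stopped $\pi_0$-paths from $K$, so $\mathrm{pos}_t(K)=R$ under $\pi$. If no $G_i$ has two roots, then $K\subseteq\alpha$ and we are done. Otherwise $K=R_1$, and step 1 assigns no node smaller than $\min R_1$. Step 2 therefore copies all $\pi_1$-paths from $\alpha_1$ to $R_1$. It follows that $\mathrm{pos}_t(\alpha_1)=\mathrm{pos}_t(R_1)=R$ under $\pi$. □

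**Estimator.** Fix a number $\delta_q\ge0$ for each type $q$, and write $\delta_F$ for the number belonging to the type of $F$. Let $\mathrm{round}_\delta(y)$ round $y\ge0$ randomly to an adjacent multiple of $\delta$, preserving the mean. For $\delta=0$ it returns $y$. Its second moment is at most $y^2+\delta y$. Put $\mu(F)=1$ for trivial pieces. Otherwise, with $x\to r$ the deleted arc, put
$$\mu(F)=\mathrm{round}_{\delta_F}\Big(Q_{xr}\prod_{G\text{ part of }F}\mu(G)\Big).$$
Each piece uses its own independent uniform random seed. Let $\hat Z(q)$ be the sum of $\mu(F)$ over the pieces of type $q$.

**Lemma 2.** *If $\delta_q\le\eta Z(q)$ for all types, then $\mathbb E\hat Z(q)=Z(q)$ and $\mathbb E[\hat Z(q)^2]\le(1+\eta)^hZ(q)^2$.*

*Proof.* The value $\mu(F)$ depends only on the seeds in $D(F)$. Distinct parts of $F$ have disjoint leaf sets, so their values are independent. By induction, $\mathbb E\mu(F)=p(F)$.

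For $\mathcal X\subseteq D(F)$, let
$$\psi(\mathcal X)=\sum_{\text{antichains }\mathcal A\subseteq\mathcal X}\ \prod_{G\in\mathcal A}\frac{\delta_G}{p(G)},$$
including the empty antichain. The rounding bound gives
$$\frac{\mathbb E[\mu(F)^2]}{p(F)^2}\le\frac{\delta_F}{p(F)}+\prod_{G\text{ part of }F}\frac{\mathbb E[\mu(G)^2]}{p(G)^2}.$$
The quantity $\psi(D(F))$ satisfies the same recursion with equality. Hence $\mathbb E[\mu(F)^2]\le p(F)^2\psi(D(F))$.

For two pieces $F,F'$, the set $D(F)\cap D(F')$ is the disjoint union of the sets $D(G)$ over its maximal elements $G$. Condition on the seeds in this intersection. Then $\mu(F)/p(F)$ and $\mu(F')/p(F')$ are independent, and both have mean $\prod_G\mu(G)/p(G)$. The factors of this product are independent, so
$$\mathbb E[\mu(F)\mu(F')]\le p(F)\,p(F')\,\psi\big(D(F)\cap D(F')\big).$$
Sum over $F,F'$ of type $q$, use $\delta_G\le\eta Z(G)$, and apply Lemma 1 to the sum over $F'$. With $\mathcal A$ ranging over antichains,
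$$\begin{aligned}\mathbb E[\hat Z(q)^2]&\le\sum_Fp(F)\sum_{\mathcal A\subseteq D(F)}\eta^{|\mathcal A|}\sum_{F':\,\mathcal A\subseteq D(F')}p(F')\prod_{G\in\mathcal A}\frac{Z(G)}{p(G)}\\&\le Z(q)\sum_Fp(F)\sum_{\mathcal A\subseteq D(F)}\eta^{|\mathcal A|}\ \le\ (1+\eta)^hZ(q)^2.\qquad\square\end{aligned}$$

*Proof of Theorem 4.* Put $\eta=\varepsilon^2/(16h)$ and process the levels in increasing order. Suppose that all types of lower level have estimates $\tilde Z(q)$ within a factor $1\pm\varepsilon$, and condition on these estimates. Types with estimate zero then have no pieces and are ignored. For the other lower types, let $\delta_q$ be the power of two in $(\eta\tilde Z(q)/4,\ \eta\tilde Z(q)/2]$. Then
$$\eta Z(q)/8\le\delta_q\le\eta Z(q).$$
On the current level and above, put $\delta_q=0$.

A *trial* uses fresh seeds to list all pieces with $\mu(F)>0$, up to the current level. Such a piece is trivial or has all its parts listed. To find it, we try every listed piece, and every pair of listed pieces of types $(\alpha_1,\{x\})$ and $(\alpha_2,R)$ with $\alpha_1\cap\alpha_2=\emptyset$. We add one arc in every way that could reverse a decomposition step. We keep a candidate if it is a piece whose parts are exactly those used, and then round its value. Each candidate costs $O(h)$ operations, and no piece is generated twice.

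A listed nontrivial piece of a lower type $q$ has value at least $\delta_q$. The expected length of that list is therefore at most $Z(q)/\delta_q\le8/\eta$. Lists with disjoint leaf sets are independent. There are at most $3^kh^3$ pairs of types, with at most two choices of arc each. There are at most $2^kh^2$ single types, with at most $2h$ choices of arc each. Thus a trial has expected cost
$$O(3^kh^4\eta^{-2})=O(3^kh^6\varepsilon^{-4}).$$
We abort a trial, returning zeros, when it exceeds eight times this bound. By Markov's inequality, this has probability at most $1/8$.

For a type $q$ on the current level, Lemma 2 gives
$$\mathrm{Var}\,\hat Z(q)\le(e^{\varepsilon^2/16}-1)Z(q)^2\le\varepsilon^2Z(q)^2/8.$$
By Chebyshev's inequality, a trial finishes and is accurate for $q$ with probability at least $3/4$. Let $\tilde Z(q)$ be the median over $O(k+\log(h/\gamma))$ independent trials. It fails with probability at most $\gamma/(2^kh^2)$. The same trials serve all types on the level.

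A union bound over the first inaccurate type shows that all estimates are accurate with probability at least $1-\gamma$. There are at most $2h$ levels, which gives the stated cost. Eq. (6) completes the proof. □

### A.5 Proof of Theorem 5

*Proof.* Take a feasible Set Cover instance with $k$ elements, $r$ sets and optimum $j^*\ge2$. Use the elements as leaves and the sets as internal nodes, followed by a node $z$ and the root. Each element chooses uniformly among the sets that contain it. Each set chooses $z$ with probability $\theta=r^{-k}/8$, and the root otherwise.

The sets chosen by the elements always form a cover. If there are $j$ of them, then $\wedge S=z$ has conditional probability $\theta^j$. We always have $j\ge j^*$, with equality with probability at least $r^{-k}=8\theta$. Hence
$$8\theta^{j^*+1}\le L_S(z)\le\theta^{j^*}.$$
A factor-2 approximation lies in $[4\theta^{j^*+1},2\theta^{j^*}]$. These intervals are disjoint for different $j^*$, so the approximation determines the optimum. The reduction takes polynomial time and preserves $k$, and the Set Cover lower bound from Sec. 2 applies. □

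### A.6 Proof of Theorem 6

*Proof.* For distinct leaves $i,j,v$, let $ij|v$ be the event that $v$ is not below $i\wedge j$. Then
$$\mathbb E[\mathrm{Das}]=n-\sum_{i,j}W_{ij}\sum_{v\notin\{i,j\}}\Pr[ij|v].$$
Label $i,j,v$ as $1,2,3$. Give weight one to the merges $\{\{1\},\{2\}\}$ and $\{\{1,2\},\{3\}\}$, and weight zero to all others. Theorem 1 gives $\Pr[ij|v]=\sum_tc(\{\{1,2\},\{3\}\}@t)$.

Eq. (2) is linear, and only its starting term depends on $(i,j,v)$. The sum $\bar c$ of its solutions over all triples, weighted by $W_{ij}$, therefore satisfies the same recursion. Its starting term is
$$\bar c_0(u_1,u_2,u_3)=\sum_{i,j}W_{ij}P_{iu_1}P_{ju_2}\,(g_{u_3}-P_{iu_3}-P_{ju_3}).$$
This is symmetric in $u_1,u_2$, and by Eq. (4) so is $\bar c(u_1,u_2,u_3)$. For $t\le u$, put
$$a_{tu}=\bar c(t,t,u),\qquad b_{tu}=\bar c(t,u,t)=\bar c(u,t,t).$$
Substituting $Y=WP$ and using the symmetry of $W$ turns $\bar c_0$ into the two sums over $i$ in the theorem. In Eq. (4), the three pairs $X$ have coefficient $-1$ and the triple has coefficient $2$. This gives the recursions for $a$ and $b$.

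Put $f_t=\bar c(\{\{1,2\},\{3\}\}@t)$. Its starting term is zero, and each $s<t$ contributes three terms to Eq. (2):

- $M'=\{(\{1,2\},t)\}$ with $\sigma=\{\{1\},\{2\}\}$ gives $N_{st}a_{st}$;
- $M'=M$ with $\sigma=\{\{1\},\{2\},\{3\}\}$ gives $-N_{st}^2a_{ss}$;
- $M'=M$ with $\sigma=\{\{1,2\},\{3\}\}$ gives $-N_{st}^2f_s$.

This proves the formula. Computing $Y$ costs $O(md)$. Computing $P$ and the sums over $i$ costs $O(nd^2)$. Computing $N$ and the recursions costs $O(d^3)$. The whole computation is an arithmetic circuit, so its gradient costs only a constant factor more (Baur & Strassen, 1983).

For rounding, we use the method of conditional expectations. With all other rows fixed, $\mathbb E[\mathrm{Das}]$ is affine on the probability simplex of one row of $A$ or $B$. Moving all mass of that row to an admissible parent with the smallest partial derivative does not increase it. Doing so for each row in turn yields a discrete hierarchy of cost at most the original expectation. □
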